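\documentclass[11pt]{article}
\usepackage[margin=1.3in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newcommand{\obj}{\textup{obj}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Binary polynomial optimization over $\beta$-acyclic hypergraphs,
one incidence at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Del Pia and Di Gregorio proved that Binary Polynomial Optimization (BPO) is
solvable in strongly polynomial time over $\beta$-acyclic hypergraphs.
We give a short and self-contained proof of their theorem, with a slightly
better running time.
Instead of eliminating a variable from the polynomial, our basic step erases
one variable from one monomial and changes two coefficients.
To verify the step, it suffices to distinguish whether the rest of that
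monomial equals zero or one.
Repeating it yields a linear function, from whose maximizer an optimal solution
is recovered in constant time per step.
The step also applies to some hypergraphs that have no nest point.
\end{abstract}

\section{Introduction}

\emph{Binary polynomial optimization} asks for the maximum of a polynomial over
the vertices of the unit cube.
The way in which the variables interact is recorded by a \emph{hypergraph}
$G=(V,E)$, with a \emph{node} for each variable and an \emph{edge}
$e\subseteq V$ for each monomial.
We allow repeated edges, edges with one node, and also empty edges, which stand
for constant terms.
Write $x^S:=\prod_{v\in S}x_v$ for $S\subseteq V$, so that $x^\emptyset=1$.
Given \emph{profits} $p\in\mathbb Z^{V\cup E}$, the problem is
\begin{equation}\label{pb}\tag{BPO}
\begin{aligned}
\max & \quad \obj(x):=\sum_{v\in V}p_vx_v+\sum_{e\in E}p_ex^e\\
\text{s.t.} & \quad x\in\{0,1\}^V.
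\end{aligned}
\end{equation}

Among the degrees of hypergraph acyclicity studied by Fagin \cite{Fag83}, the
boundary of tractability was located by Del Pia and Di Gregorio \cite{dPDiG}.
They showed that \eqref{pb} is strongly NP-hard over $\alpha$-acyclic
hypergraphs and, as their main result, that it admits a strongly
polynomial-time algorithm over $\beta$-acyclic hypergraphs.
The purpose of this paper is to give a simpler proof of the latter result.

Several other routes to tractability are now available.
Capelli, Del Pia, and Di Gregorio \cite{CapdPDiG} encode the instance as a CNF
formula and compile it into a circuit.
Del Pia and Khajavirad \cite{dPKha} construct an extended formulation of
polynomial size.
Boros \cite{Bor26} derives the result from a general formula for the polynomial
that remains after maximizing over a set of variables.
Before all of these works, Brault-Baron, Capelli, and Mengel \cite{BraCapMen}
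gave an elimination algorithm for weighted constraint problems over
$\beta$-acyclic hypergraphs; see also Kamiyama \cite{Kam23}.

\subsection{A pivoting algorithm for $\beta$-acyclic hypergraphs}

A \emph{$\beta$-cycle} consists of distinct nodes $v_1,\dots,v_q$ and distinct
edges $e_1,\dots,e_q$, with $q\ge3$, such that among these edges exactly
$e_{i-1}$ and $e_i$ contain $v_i$, for every $i$ (indices are taken modulo $q$).
Hypergraphs without $\beta$-cycles are called \emph{$\beta$-acyclic}.
It is immediate from the definition that this property is kept when an edge is
discarded, and when a node is deleted from $V$ and from all edges.

The running time in \cite{dPDiG} is expressed in terms of \emph{nest points},
the nodes whose edges form a chain under inclusion.
As in the analysis given there, $\tau\ge1$ bounds the number of operations
needed to find a nest point and list its edges in increasing order, in $G$ or in
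a hypergraph obtained from $G$ by deleting nodes.
Comparing all pairs of edges shows that $\tau$ is polynomial in $|V|$ and $|E|$.
We denote by $U$ the largest absolute value of a profit.

\begin{theorem}\label{main}
If $G=(V,E)$ is $\beta$-acyclic, then an optimal solution to \eqref{pb} can be
found in strongly polynomial time, with $O(|V|(\tau+|E|))$ arithmetic
operations.
All profits computed along the way are integers of absolute value at most
$(|E|+1)U$.
\end{theorem}

This contains Theorem~1 of \cite{dPDiG}, where the bound is
$O(|V|(\tau+|E|+|V|\log|E|))$.
The proof is in Section~\ref{sec:alg} and relies on no outside result.

\subsection{Comparison with the known proofs}

The closest proofs are those in \cite{dPDiG,BraCapMen,Bor26}.
They remove the variable of a nest point, and therefore have to describe the
resulting function along the entire chain of edges through that node.
This is done in \cite{dPDiG} by classifying the sign changes of the partial sums
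of the profits, in \cite[Theorem~10]{BraCapMen} by telescoping quotients, and in
\cite{Bor26} by an inversion formula over all possible value patterns of the
monomials.

Our observation is that the variable need not be removed.
If it stays in the problem, its own profit can absorb the profit of its smallest
edge, and the other edges can be left as they are.
The correctness proof then involves two numbers and one bit, with no chain, no
partial sums, and no case distinction on signs.
Recovering the solution requires no search, and the bound on the size of the
numbers can be read off from the update rule.

The two viewpoints agree where they overlap.
Performing our step on all the edges of a nest point $u$, in increasing order,
gives the $i$-th edge the profit $\max\{s_i,0\}-\max\{s_{i-1},0\}$, where
$s_i=p_u+p_{e_1}+\dots+p_{e_i}$.
This is a closed form for the update in \cite{dPDiG}, and the $(\max,+)$ analogue
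of the update in \cite{BraCapMen}.
Our proof does not use this formula.

The combinatorial facts that we need are known.
What we call pivots are the \emph{bisimplicial edges} of the incidence graph,
introduced by Golumbic and Goss \cite{GolGos} for Gaussian elimination.
The existence of nest points, which the proofs above quote, is found in
\cite{BroKol,Dur12}.
We prove it in Section~\ref{sec:exist}, since it follows in a few lines from the
existence of pivots.
For the latter we adapt an argument of Chv\'atal, Rusu, and Sritharan
\cite{ChvRusSri} and of Bonamy, Defrain, Hatzel, and Thiebaut \cite{BonEtAl}.

\section{A pivoting algorithm for $\beta$-acyclic hypergraphs}\label{sec:alg}

We begin with the idea.
Suppose that the objective contains the terms $ax_u+bx_uz$, where $z$ is a
product of other variables, and that all further monomials containing $x_u$ are
multiples of $z$.
We would like to replace these two terms with $(a+b)x_u$.
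When $z=1$, this changes nothing.
When $z=0$, the variable $x_u$ interacts with no other variable, so the best
attainable value changes by a known constant $c$.
Adding the term $cz$ produces the same change when $z=1$, and a change that is
always the same is harmless.

\subsection{Description of the algorithm}

For a number $t$, let $t^+:=\max\{t,0\}$, and let $[t>0]$ be $1$ if $t>0$ and $0$
otherwise.

A \emph{pivot} is a pair $(u,e)$, with $u\in e\in E$, such that every edge
containing $u$ contains all of $e$.
To \emph{pivot on} $(u,e)$, we erase $u$ from the edge $e$ only and, with
$a:=p_u$ and $b:=p_e$, we set
\begin{equation}\label{rule}
p'_u:=a+b,\qquad p'_e:=(a+b)^+-a^+.
\end{equation}
The node set, the other edges, and the other profits are unchanged.
We denote the new instance by $(G',p')$.
As an index, the shortened edge keeps the name $e$.

The algorithm pivots until the objective is linear.
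Along with a solution $x$, it returns the vector $y$ of the values of the
monomials at $x$.

\begin{algorithm}[H]
\caption{\texttt{Solve}$(G,p)$}\label{alg}
\begin{algorithmic}[1]
\State If all edges are empty, return $x_v:=[p_v>0]$ for $v\in V$ and $y_f:=1$
for $f\in E$.
\State Choose a pivot $(u,e)$, and set $a:=p_u$.
\State Pivot on $(u,e)$ to obtain $(G',p')$.
\State Set $(x,y):=\texttt{Solve}(G',p')$.
\State If $y_e=1$, set $y_e:=x_u$. Otherwise, set $x_u:=[a>0]$.
\State Return $(x,y)$.
\end{algorithmic}
\end{algorithm}

After an example in Section~\ref{sec:example}, we prove correctness in
Section~\ref{sec:correct}, show that pivots exist in Section~\ref{sec:exist},
and count the operations in Section~\ref{sec:time}.

\subsection{Example of a run}\label{sec:example}

Take the edges $e=\{1,2\}$, $f=\{2,3\}$, $g=\{1,2,3\}$ and the objective
\[
-x_1-x_2-x_3+3x_1x_2+2x_2x_3-4x_1x_2x_3.
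\]
One possible sequence of pivots, read from left to right, is
\[
\begin{array}{c|ccccccc}
\text{pivot} & (1,e)&(1,g)&(2,e)&(2,f)&(2,g)&(3,f)&(3,g)\\ \hline
a            & -1& 2&-1&1& 3&-1& 1\\
b            &  3&-4& 2&2&-2& 2&-2\\ \hline
a+b          &  2&-2& 1&3& 1& 1&-1\\
(a+b)^+-a^+  &  2&-2& 1&2&-2& 1&-1
\end{array}
\]
It ends with the function $-2x_1+x_2-x_3+1$, so line~1 gives $x=(0,1,0)$.
Line~5 then visits the columns from right to left.
The first two visits set $y_g$ and $y_f$ to $0$, the next three change nothing,
the visit to $(1,g)$ sets $x_1:=1$, and the last one changes nothing.
The output is $x=(1,1,0)$, which attains the optimal value~$1$.

\subsection{Correctness of the algorithm}\label{sec:correct}

The next proposition holds for every hypergraph and every choice of pivots.

\begin{proposition}\label{correct}
If a pivot is available whenever line~2 is reached, then
\textup{\texttt{Solve}}$(G,p)$ returns an optimal solution $x$ to \eqref{pb},
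and $y_f=x^f$ for all $f\in E$.
\end{proposition}

\begin{proof}
We use induction on $\sum_{f\in E}|f|$.
If this sum is zero, the objective is linear up to a constant, and line~1 is
correct.
Otherwise, let $\obj'$ be the objective of $(G',p')$, and let $c:=(a+b)^+-a^+$.
Fix binary values for all the variables except $x_u$, and let
$z:=x^{e\setminus\{u\}}$.
The functions $\obj$ and $\obj'$ differ only in that the terms $ax_u+bx_uz$ of
the first are replaced with $(a+b)x_u+cz$ in the second.
\begin{itemize}
\item If $z=1$, then $\obj'=\obj+c$ for both values of $x_u$.
\item If $z=0$, then the monomial of every edge containing $u$ vanishes, because
that edge contains $e$.
Hence $\obj=r+ax_u$ and $\obj'=r+(a+b)x_u$, where $r$ does not depend on $x_u$.
Their maxima are $r+a^+$ and $r+(a+b)^+$.
\end{itemize}
In both cases,
\[
\max_{x_u\in\{0,1\}}\obj'=\max_{x_u\in\{0,1\}}\obj+c.
\]
As $c$ is a constant, the maximizer of $\obj'$ obtained in line~4 becomes a
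maximizer of $\obj$ once $x_u$ is given its best value for $\obj$.
This is what line~5 does, since $y_e=z$ by induction: it keeps $x_u$ if $z=1$,
and sets $x_u=[a>0]$ if $z=0$.

The vector $y$ is also correct.
If $z=1$, then $x$ is unchanged and $x^e=x_u$.
If $z=0$, then $y_f=0=x^f$ for every edge $f$ containing $u$, whatever the value
of $x_u$, and the other monomials are unaffected.
\end{proof}

\subsection{Existence of pivots and nest points}\label{sec:exist}

We now prove the two known facts through which $\beta$-acyclicity enters.

\begin{proposition}\label{exist}
Let $G$ be $\beta$-acyclic.
\textup{(i)} If $G$ has a nonempty edge, it has a pivot.
\textup{(ii)} If $G$ has a node, it has a nest point.
\end{proposition}

\begin{proof}
(i) The incidence graph of $G$ has vertex set $V\cup E$ and a \emph{link} $ue$
whenever $u\in e$.
It is bipartite, so a chordless cycle of length at least five in it would be a
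$\beta$-cycle.
If $u\in e$ and $(u,e)$ is not a pivot, there are an edge $f\ni u$ and a node
$v\in e\setminus f$.
Then $ue$ is a \emph{middle link}, that is, the middle of an induced path on
four vertices, namely $f,u,e,v$.

Suppose that $G$ has no pivot.
Then we can choose a smallest induced subgraph $B$ of the incidence graph that
has a link and in which every link is a middle link.
For a set $X$ of vertices of $B$, let $R(X)$ be obtained from $B$ by deleting $X$
and its neighbors.
Choose a maximal nonempty connected set $X$ such that $R(X)$ has a link.
Such sets exist: take one end of an induced path on four vertices.

By the minimality of $B$, some link $s't'$ of $R(X)$ is not a middle link in
$R(X)$.
In $B$ it is the middle of an induced path $s,s',t',t$, so one end, say $s$, lies
outside $R(X)$.
Neither end is in $X$, as both have neighbors in $R(X)$.
Thus $s$ is a neighbor of $X$.
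So is $t$, for otherwise $t't$ would be a link of $R(X\cup\{s\})$, against the
maximality of $X$.
A shortest path from $s$ to $t$ with interior in $X$ now closes $s,s',t',t$ into
a chordless cycle of length at least five, a contradiction.

(ii) We use induction on $|E|$.
If all edges are empty, every node is a nest point.
Otherwise, take a pivot $(u,e)$ and a nest point $w$ of $(V,E\setminus\{e\})$.
If $w\notin e$, then $w$ is a nest point of $G$.
If $w\in e$, then the edges through $u$ other than $e$ all contain $w$, so they
form a chain.
Since they all contain $e$, the node $u$ is a nest point of $G$.
\end{proof}

\subsection{Analysis of the running time}\label{sec:time}

Together with Proposition~\ref{correct}, the following statement proves
Theorem~\ref{main}.

\begin{proposition}\label{time}
If $G$ is $\beta$-acyclic, the pivots can be chosen so that
\textup{\texttt{Solve}}$(G,p)$ runs to completion in $O(|V|(\tau+|E|))$
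operations.
All profits remain integers of absolute value at most $(|E|+1)U$.
In particular, the algorithm is strongly polynomial.
\end{proposition}

\begin{proof}
We choose the pivots in $|V|$ rounds, each of which erases one node from all
edges.
The nodes not yet treated, with the current edges, form a $\beta$-acyclic
hypergraph.
By Proposition~\ref{exist} it has a nest point $u$, and in $\tau$ operations we
find $u$ and its edges $e_1\subseteq\dots\subseteq e_k$.
The round pivots on $(u,e_1),\dots,(u,e_k)$ in turn.
Each pair $(u,e_i)$ is a pivot when its turn comes, since the edges still
containing $u$ are then $e_i,\dots,e_k$.

We update the incidence matrix and the vectors $p,x,y$ in place, so that a call
stores only $u,e,a$, and lines~3 and~5 take constant time.
A round therefore accounts for $O(\tau+|E|)$ operations.
The final call takes $O(|V|+|E|)$ more, which gives the stated total.

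Since $|(a+b)^+-a^+|\le|b|$, rule \eqref{rule} never increases the absolute value
of an edge profit.
A node profit is changed at most $|E|$ times, each time by an edge profit, and
thus by at most $U$.
\end{proof}

\section{Arbitrary pivots and general hypergraphs}

We end with two observations that are not needed for Theorem~\ref{main}.

First, nest points served only to obtain a bound in terms of $\tau$.
On a $\beta$-acyclic hypergraph, \emph{any} choice of pivots gives a strongly
polynomial algorithm.
This follows from Proposition~\ref{exist}(i) and the fact, found in
\cite{BakBon}, that pivoting on $(u,e)$ preserves $\beta$-acyclicity.
Indeed, a new $\beta$-cycle would have to use both $u$ and $e\setminus\{u\}$.
A node of that cycle in $e\setminus\{u\}$ would also belong to the two edges of
the cycle through $u$, and hence to three of its edges, which is impossible.

Second, the inductive step of Proposition~\ref{correct} makes no assumption on
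$G$.
On a general instance one may therefore pivot as long as possible, solve the
remaining instance by any method, and recover an optimal solution with line~5.
This reduction includes the removal of nest points proposed in \cite{dPDiG}, and
it can apply when there are none.
For example, the hypergraph with edges $\{1,2\}$, $\{1,2,3\}$, $\{1,2,4\}$,
$\{3,4\}$ has no nest point, yet two pivots dispose of the monomial $x_1x_2$.

\end{document}
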